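# Self-Training of Kernel Hamiltonian Monte Carlo at a Geometric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Hamiltonian Monte Carlo (KMC) fits a surrogate gradient to its own output by score matching, and uses that gradient to produce more output. We ask how quickly this feedback loop improves. We prove that the variance of the score matching statistics along the chain grows at most linearly in the score matching loss of the surrogate that drives it. The bound is sharp, and it needs no convexity, no spectral gap, and only a second moment of the density estimator. As a result, warm-started rounds of fixed length halve the loss until it reaches the statistical and approximation error, however slowly the chain mixes. Old samples should be discarded: in a $d$-dimensional example, training takes $O(d\log^2 d)$ iterations, against $\Omega(d^{3/2})$ if the first round is kept and $\Omega(d^2)$ without feedback. We also show that on KMC output no unbiased estimating equation beats score matching by more than a factor unrelated to mixing, whereas maximum likelihood can be exponentially worse.

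## 1 Introduction

Many posterior densities can only be estimated, and their gradients are unavailable. The usual sampler is then a pseudo-marginal random walk [4]. Even without noise, a random walk needs of order $d$ iterations per effective sample on well-conditioned targets in dimension $d$ [5].

Strathmann, Sejdinovic, Livingstone, Szabó and Gretton [1] proposed KMC as an alternative. It fits a kernel exponential family to past states by score matching [2], and runs Hamiltonian Monte Carlo (HMC) [3] with the fitted gradient. A Metropolis step corrects for the error of the fit.

The construction is circular. A poor surrogate gives a slow chain, and a slow chain gives poor training data. It is natural to ask: *if the current surrogate has score matching loss $J$, what loss will the next one have?*

Standard tools do not answer this. They bound the error of a chain average through the spectral gap, which can be exponentially small for multimodal targets and zero for unbounded noise. Bounds on the gap also tend to need pointwise control of the surrogate, while score matching controls only a mean square. To close the loop, we need an estimate that both takes and returns a mean square error.

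In this paper, we prove such an estimate. Up to constants, logarithms and approximation error, $t$ iterations turn a loss $J$ into an expected loss of at most
$$
\frac{V_*+N_*J}{t}.
$$
Here $N_*$ and $V_*$ measure the size and smoothness of the feature space, and no mixing time appears. Since the bound is linear in $J$, a round of about $N_*$ iterations halves the loss, however large it is. The main step is a sharp variance inequality for Metropolised Hamiltonian dynamics with an incorrect force (Propositions 1 and 2). It yields a near-optimality property of score matching (Proposition 3) and the geometric training rate (Proposition 4). To our knowledge, the latter is the first finite-sample guarantee for learning the KMC surrogate from the sampler's own output.

The scheme we analyse differs from that of [1] in three ways. Trajectory lengths are drawn from several scales, each round begins from fresh warm starts, and earlier rounds are discarded. Section 6 shows that the last change saves a polynomial factor.

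## 2 Background and Previous Work

Let $\mathcal X$ be $\mathbb R^d$ or a flat torus, and let $\pi$ be a positive $C^1$ probability density on it. We can only observe $\hat\pi(x)\propto\pi(x)W$, where $W\sim Q_x$ satisfies
$$
W\ge0,\qquad \mathbb EW=1,\qquad \mathbb EW^2\le\kappa .
$$
The law $Q_x$ may depend on $x$ in any measurable way. A *surrogate* is a $C^2$ function $f$ with bounded first and second derivatives. Its residual and loss are
$$
r=\nabla f-\nabla\log\pi,\qquad J(f)=\mathbb E_\pi|r|^2 .
$$
This is twice the objective of [1, 2]. We assume $|\nabla f|,|\nabla\log\pi|\le G$, and set $M=2+\sqrt d+G$. Training costs will depend on $G$ only through its logarithm.

For a vector field $v$ and a function $u$, write
$$
\mathcal Sv=\operatorname{div}v+v\cdot\nabla\log\pi,\qquad \mathcal Lu=\mathcal S\nabla u .
$$
Thus $\mathcal L$ generates the Langevin diffusion. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $|\cdot|_F$ is the Frobenius norm.

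**Score matching.** The error bounds for kernel exponential families in [6, 7] assume independent samples from $\pi$. For such samples, Koehler, Heckett and Risteski [8] showed that score matching can be far less efficient than maximum likelihood when $\pi$ has a bottleneck.

**Learned proposals.** Finite-time analyses of adaptation, such as [9] for linear preconditioners and [10] for increasingly rare updates, rely on quantitative convergence of the underlying kernels. Kutri and Scheichl [11] bound mixing times of gradient-free chains for a given surrogate. Chen, Liu and Yang [12] relate score error to the acceptance rate of proposals built from diffusion paths.

**Estimation from dynamics.** For diffusions, estimating equations built from the generator are classical [13], and they approximate the likelihood equations of the observed path [14]. Graphical models can be learned from Glauber dynamics without mixing [15, 16], and from metastable samples [17]. So the idea that local estimators can tolerate slow mixing is not ours. What we add is the sharp dependence on an incorrect force, and its consequence for a sampler that learns that force.

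**Techniques.** Our proof lifts a vector field to phase space, as in [19]. A related comparison of chains with diffusions through an auxiliary kernel appears in [20]. Our local time scale is a one-dimensional analogue of the one in Fefferman–Phong inequalities [21]. The treatment of noise adapts an argument of Sherlock [23]; see also [22]. We also use the fact that time-averaged laws have small Dirichlet energy, as in [18].

## 3 Variance Along Surrogate Hamiltonian Dynamics

**The transition kernel.** Let $\Phi_s$ be the flow of $\dot x=p$, $\dot p=\nabla f(x)$. For $z=(x,p)$, put $\rho(z)=\pi(x)\,\mathcal N(p\,|\,0,I)$. Fix an integer $\Lambda\ge1+6\log_2M$. From the state $(x,W)$, the kernel $P=P_f$ acts as follows.

1. Draw $p\sim\mathcal N(0,I)$. Independently draw $T=2^{-j}(U_1-U_2)$, with $j$ uniform on $\{0,\dots,\Lambda-1\}$ and $U_1,U_2$ uniform on $[0,1]$.
2. Set $z'=(x',p')=\Phi_T(z)$ and draw $W'\sim Q_{x'}$.
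3. Move to $(x',W')$ with probability $1\wedge\rho(z')W'/(\rho(z)W)$.

This is the KMC transition with a particular law for the trajectory length. A negative $T$ amounts to reversing $p$. Each iteration evaluates $\hat\pi$ once, and $P$ is reversible for $\tilde\pi(dx,dW)=\pi(dx)\,W\,Q_x(dW)$.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\tilde\pi)$ and $\mathcal E(F)=\langle F,(I-P)F\rangle$. For a centred function $g$ and a stationary chain, let
$$
\sigma_\ell^2(g)=\frac1\ell\operatorname{Var}\sum_{i=0}^{\ell-1}g(x_i),\qquad \sigma^2_\infty(g)=\lim_{\ell\to\infty}\sigma^2_\ell(g).
$$

**The cost of an incorrect force.** The following proposition is proved in Appendix B.

**Proposition 1.** *Let $v$ be a bounded $C^1$ vector field with bounded derivative. Put $g=\mathcal Sv$ and*
$$
R^2=g^2+|\nabla v|_F^2+|v|^2\,(1+|r|^2).
$$
*Then for all $F\in L^2(\tilde\pi)$ and all $1\le\ell\le\infty$,*
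$$
\langle g,F\rangle^2\lesssim\kappa\Lambda\,\mathbb E_\pi[R^2]\,\mathcal E(F),
\qquad
\sigma^2_\ell(g)\lesssim\kappa\Lambda\,\mathbb E_\pi[R^2]. \tag{1}
$$

No lower bound on the acceptance probability is assumed, and no second derivative of $f$ or $\log\pi$ appears. In terms of
$$
\|u\|_*^2=\mathbb E_\pi\big[(\mathcal Lu)^2+|\nabla^2u|_F^2+|\nabla u|^2\big],
$$
the proposition gives
$$
\sigma^2_\ell(\mathcal Lu)\lesssim\kappa\Lambda\big(\|u\|_*^2+\|\nabla u\|_\infty^2\,J(f)\big). \tag{2}
$$
The Langevin diffusion has asymptotic variance $2\,\mathbb E_\pi|\nabla u|^2$ for the same observable. So for smooth $u$, a unit of Langevin time costs about $\kappa\Lambda(1+J)$ evaluations of $\hat\pi$. This gives the training objective of [1] a direct meaning for sampling. Both factors $\Lambda$ and $J$ are attained, as we prove in Appendix E.

**Proposition 2.** *On the torus $\mathbb T^d$ of $d$ angles, let $\pi\propto\exp\sum_i\cos x_i$ and $f=\sum_{i>k}\cos x_i$, where $2\le k\le d$. Then $J(f)\asymp k$, and for $i\le k$,*
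$$
\sigma_\ell^2(\mathcal L\cos x_i)\gtrsim\min\{\ell,\ \Lambda J(f)\}.
$$

**Discretisation.** If $\|\nabla^2f\|_{\rm op}\le G^2$, Propositions 1 and 4 also hold for a leapfrog integrator with a random initial phase and step size at most $M^{-4}$; see Appendix B. Leapfrog steps do not evaluate $\hat\pi$, and we have not optimised their number.

## 4 Score Matching on the Output of the Chain

### 4.1 The Estimator

We use the finite feature model of [1], $f_\theta=f_0+\theta^\top\phi$ with $\theta\in\mathbb R^m$. The known base term $f_0$ may be zero. We assume that $f_0$ and the features $\phi_j$ are $C^2$ with bounded first and second derivatives, as random Fourier features are. Let $\nabla\phi$ be the $m\times d$ Jacobian, and let $\hat{\mathbb E}$ denote the average over the training states. The estimator is
$$
\hat\theta=(\hat C+\lambda I)^{-1}\hat b,\qquad
\hat C=\hat{\mathbb E}[\nabla\phi\nabla\phi^\top],\qquad
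\hat b=-\hat{\mathbb E}[\Delta\phi+\nabla\phi\nabla f_0]. \tag{3}
$$
For any $\theta$, with $r_\theta=\nabla f_\theta-\nabla\log\pi$, substitution gives
$$
(\hat C+\lambda I)(\hat\theta-\theta)=-\hat{\mathbb E}[\mathcal L\phi]-\hat{\mathbb E}[\nabla\phi\,r_\theta]-\lambda\theta. \tag{4}
$$
The noise term $\hat{\mathbb E}[\mathcal L\phi]$ is exactly of the form covered by Proposition 1.

Put $C=\mathbb E_\pi[\nabla\phi\nabla\phi^\top]$, $C_\lambda=C+\lambda I$ and $\tilde\phi=C_\lambda^{-1/2}\phi$. We describe the feature space by
$$
N=\sup_x|\nabla\tilde\phi|_F^2,\qquad
B=\sup_x\|\nabla\tilde\phi\|_{\rm op}^2,\qquad
V=\sum_j\|\tilde\phi_j\|_*^2,\qquad
\beta=\sup_{|a|=1}\|a^\top\tilde\phi\|_*^2 .
$$
Here $N$ is a uniform effective dimension. Each state supplies $d$ partial derivatives, so $B$ can be as small as $N/d$. The approximation error is
$$
J_\lambda=\min_\theta\big\{J(f_\theta)+\lambda|\theta|^2\big\}.
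$$

### 4.2 Efficiency

Score matching is convenient because it avoids the normalising constant. We now ask whether another estimator would make better use of the chain. In this subsection only, let $\lambda=0$, and suppose that $\pi\propto\exp f_{\theta^*}$, that $\phi\in L^2(\pi)$, and that $C$ is invertible.

Consider estimators that solve $\hat{\mathbb E}g_\theta=0$, where $g_\theta$ has mean zero under the model with parameter $\theta$. Put $g=g_{\theta^*}$ and $H=\mathbb E_\pi[g\phi^\top]$. Define the sandwich covariance by
$$
a^\top\Sigma(g)\,a=\sigma_\infty^2(a^\top H^{-1}g).
$$
Under the usual regularity conditions, this is the asymptotic covariance of the estimator [24]. Score matching corresponds to $g=\mathcal L\phi$. Maximising the likelihood as if the states were independent corresponds to $g=\phi-\mathbb E_\pi\phi$. Let
$$
\Gamma=\sup_{x,\ |s|\le1}\Big(\mathbb E_p\big[\rho(\Phi_sz)^2/\rho(z)^2\big]\Big)^{1/2}.
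$$
This constant measures the energy error over one trajectory. It is finite, equals $1$ for exact HMC, and is at most $\exp\operatorname{osc}(f-\log\pi)$. The next result is proved in Appendix C.

**Proposition 3.** *For every centred $g\in L^2(\pi)^m$ with $H$ invertible, and an absolute constant $c$,*
$$
\Sigma(g)\succeq\Gamma^{-1}C^{-1},\qquad
\Sigma(\mathcal L\phi)\preceq c\,\kappa\Lambda\big(\beta+\|r\|_\infty^2\big)\,C^{-1}.
$$

Score matching is therefore within a factor $c\kappa\Lambda\Gamma(\beta+\|r\|^2_\infty)$ of every such estimator, in all directions at once. Unlike the comparison for independent samples in [8], this factor contains no isoperimetric constant.

## 5 Self-Training Kernel Hamiltonian Monte Carlo

Algorithm 1 alternates the kernel of Section 3 with the estimator (3).

> **Algorithm 1: KMC trained in rounds**
>
> *Input:* density estimator $\hat\pi$, starting law $\mu$, features $\phi$, regulariser $\lambda>0$, integers $n,\ell,K,\Lambda$.
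>
> Set $f^{(0)}=f_0$. For $k=1,\dots,K$:
> 1. Draw $n$ independent starting states from $\mu$.
> 2. From each, run a chain of length $\ell$ with surrogate $f^{(k-1)}$.
> 3. Compute $\hat\theta$ by (3) from these $t=n\ell$ states only, and set $f^{(k)}=f_{\hat\theta}$.
>
> *Output:* the kernel $P_{f^{(K)}}$, which leaves $\tilde\pi$ invariant.

**Starting states.** We assume a two-sided warm start,
$$
A^{-1}\le d\mu/d\tilde\pi\le A .
$$
For example, $\mu$ may give the modes incorrect weights that the chains never repair. It need not have a score at all.

The estimate (3) always satisfies $|\hat\theta|\le\lambda^{-1}\sup_x|\Delta\phi+\nabla\phi\nabla f_0|$. We choose $G$, and hence $\Lambda$, to be valid for all $\theta$ in this ball. The target need not belong to the model. Our main result is proved in Appendix D.

**Proposition 4.** *There is an absolute constant $c_*$ with the following property. Let $\eta>0$, $N_*=N+nB$ and $V_*=V+n\beta$. Suppose that*
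$$
n\ge8A(B+1)\log(4G^2m/\eta),\qquad t=n\ell\ge c_*A^3\kappa\Lambda N_* .
$$
*Then Algorithm 1 satisfies*
$$
\mathbb E\,J(f^{(K)})\le2^{-K}J(f_0)+10A^2J_\lambda+\frac{c_*A^3\kappa\Lambda V_*}{t}+2\eta .
$$

**Training cost.** Fix $A$ and $\kappa$, and ignore logarithms. Reaching a loss of order $J_\lambda+\eta$ then takes $B+1$ starting states and $N_*+V_*/\eta$ evaluations of $\hat\pi$. The initial loss affects only the logarithms. For comparison, $t$ independent samples from $\pi$ give the noise term in (4) a whitened variance of $\mathbb E_\pi|\mathcal L\tilde\phi|^2/t$, which is the first of the three parts of $V/t$.

**Free parameters.** The law of the trajectory length is the same in every round. The useful scale depends on the local size of the residual, and the mixture of scales always contains it or a substitute that is good enough. The algorithm never needs an estimate of $J$.

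## 6 Examples

We work out three examples, with proofs in Appendix E. Throughout, $\Lambda$ is the smallest admissible integer, and constants in $O(\cdot)$ may depend on $A$ and $\kappa$.

**Keeping the history is polynomially slower.** The online estimator of [1] gives equal weight to all past states. But early states come from the slowest chain, and their noise can dominate for a long time.

**Proposition 5.** *Let $\pi\propto\exp\sum_i\cos x_i$ on $\mathbb T^d$ with $d\ge2$. Take $f_0=0$, $\phi_i=\cos x_i$ and $\mu=\tilde\pi$.*

*(a) With $\lambda=1/d$ and suitable $n,K=O(\log d)$ and $d\le\ell=O(d)$, Algorithm 1 achieves $\mathbb EJ=O(1)$ in $O(d\log^2d)$ iterations.*

*(b) Let the first round consist of $n$ chains of length $\ell$ with surrogate $0$. Follow it with any rounds of deterministic sizes, with fresh starts from $\mu$ and surrogates chosen in any way from earlier rounds. If (3) is applied to all $t_{\rm all}$ states with $0<\lambda\le1$, then*
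$$
\mathbb E\,J(f_{\hat\theta})\gtrsim\frac{d\,n\ell\,\min(\ell,d)}{t_{\rm all}^2}.
$$

So if the first round of (a) is kept, a bounded loss requires $\Omega(d^{3/2})$ iterations, even if every later surrogate is exact. Without feedback we have $t_{\rm all}=n\ell$, and a bounded loss from $n=o(d)$ starts requires $\Omega(d^2)$ iterations.

**Spin systems at any temperature.** The next class includes mean-field ferromagnets and bounded-degree spin glasses with an unknown graph. No high-temperature condition is imposed.

**Proposition 6.** *Let $\pi\propto\exp\sum_{i<j}\theta^*_{ij}\cos x_i\cos x_j$ on $\mathbb T^d$, where $\theta^*_{ji}=\theta^*_{ij}$ and $\max_i\sum_{j\ne i}|\theta^*_{ij}|\le L/2$. Use the features $\cos x_i\cos x_j$, with $f_0=0$ and $\lambda=1/d$. Then Algorithm 1 achieves $\mathbb EJ=O(1)$ from $O(d\log^2d)$ starting states and $O(d^2\log^3d)$ evaluations of $\hat\pi$. The constants also depend on $L$.*

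This is a polylogarithmic number of noisy evaluations per parameter.

**Maximum likelihood and score matching change places.** Write $\doteq$ for equality up to factors polynomial in $\alpha$.

**Proposition 7.** *For large $\alpha$, there is a one-parameter exponential family on the circle, passing through $\pi\propto\exp(\alpha\cos2x)$, with the following sandwich variances at $\pi$.*

| Data | Maximum likelihood | Score matching |
|---|---|---|
| Independent samples | $\doteq1$ | $\doteq e^{\alpha}$ |
| The chain $P_f$ with $f=\log\pi$ and $W=1$ | $\gtrsim\alpha^{-3/2}e^{2\alpha}$ | $\doteq e^{\alpha}$ |

The first row is the phenomenon found in [8]. Maximum likelihood owes its advantage there to the relative weights of the two modes, which are what the chain estimates worst.

## 7 Discussion

We have shown that the score matching loss of a surrogate controls, linearly and sharply, the noise in the data from which its successor is fitted. The feedback in KMC can therefore be made a contraction at a cost that involves no mixing time.

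The results have three limitations. First, a small loss removes the slowdown caused by an incorrect force, but does not make HMC cross barriers. Second, we treat estimators that see only the visited states, as in [1], and make no comparison with methods that regress on the values of $\hat\pi$. Third, the fresh starts are used to make each round's initial states independent of its surrogate. We have not proved the same rate for a single chain that adapts continuously.

# Appendix

Appendix A collects basic facts about the kernel. Appendices B, C and D prove Propositions 1, 3 and 4, and Appendix E treats the explicit targets.

## A Properties of the Kernel

**Notation.** Write $z_s=(x_s,p_s)=\Phi_s(z)$, and let $\chi_\tau(s)=(\tau-|s|)_+/\tau^2$ be the triangular density. The trajectory length has density
$$
\nu=\frac1\Lambda\sum_{j=0}^{\Lambda-1}\chi_{2^{-j}} .
$$
The map $(z,T)\mapsto(z_T,-T)$ is an involution that preserves $dz\,\nu(dT)$. Hence $P$ is reversible, and
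$$
\mathcal E(F)=\frac12\iint\mathbb E\Big[\big(\rho(z)W\wedge\rho(z_T)W'\big)\big(F(x_T,W')-F(x,W)\big)^2\Big]dz\,\nu(dT),
$$
where $W\sim Q_x$ and $W'\sim Q_{x_T}$ are independent. Let $\mathcal E_0$ be the same form with $W=W'=1$.

**Positivity.** We follow the argument for random walks in [25]. For $y>0$, put $F_y(z)=\mathbb E[F(x,W)\mathbf 1\{y<\rho(z)W\}]$. Dropping the nonnegative contribution of rejections gives
$$
\langle F,PF\rangle\ge\int_0^\infty\!\!\iint F_y(z)F_y(z_T)\,dz\,\nu(dT)\,dy .
$$
Given $j$, the time $T$ is a difference of independent copies $T_1,T_2$. By volume preservation, the inner integral averaged over $T_1,T_2$ equals $\int(\mathbb E_{T_1}F_y(z_{T_1}))^2dz\ge0$. So the spectrum of $P$ lies in $[0,1]$.

**Variances.** We have $\sigma^2_\ell(g)=\langle g,k_\ell(P)g\rangle$, where $k_\ell(u)=\sum_{|i|<\ell}(1-|i|/\ell)u^{|i|}$ increases with $\ell$. On $[0,1]$,
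$$
\frac1{4(1-u+1/\ell)}\le k_\ell(u)\le\frac2{1-u}.
$$
For the lower bound, keep the terms $0\le i<I=\lfloor\ell/2\rfloor+1$, whose weights are at least $1/2$, and use $u^I\le1/(1+I(1-u))$. By Cauchy–Schwarz,
$$
\langle g,F\rangle^2\le4\,\sigma^2_\ell(g)\big(\mathcal E(F)+\|F\|^2/\ell\big). \tag{5}
$$
Conversely,
$$
\langle g,F\rangle^2\le a\,\mathcal E(F)\ \text{ for all }F\quad\Longrightarrow\quad\sigma_\ell^2(g)\le2a. \tag{6}
$$
To see this, take $F=((1+\epsilon)I-P)^{-1}g$. Then $\mathcal E(F)\le\langle g,F\rangle$, so $\langle g,F\rangle\le a$. Now let $\epsilon\downarrow0$.

**Noise.** If $F$ depends only on $x$, concavity of the minimum gives $\mathcal E(F)\le\mathcal E_0(F)$. For general $F$, put $\bar F(x)=\mathbb E[WF(x,W)]$. Cauchy–Schwarz gives
$$
\big(\bar F(x')-\bar F(x)\big)^2\le\mathbb E\big[WW'(W\vee W')\big]\ \mathbb E\big[(W\wedge W')(F(x',W')-F(x,W))^2\big].
$$
The first factor is at most $2\kappa$. Since $\rho W\wedge\rho'W'\ge(\rho\wedge\rho')(W\wedge W')$, we obtain
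$$
\mathcal E_0(\bar F)\le2\kappa\,\mathcal E(F). \tag{7}
$$

## B The Variance Inequality

### Proof of Proposition 1

We have $\langle g,F\rangle=\mathbb E_\pi[g\bar F]$. By (6) and (7), it suffices to prove
$$
\mathbb E_\pi[gF]^2\lesssim\Lambda\,\mathbb E_\pi[R^2]\,\mathcal E_0(F) \tag{8}
$$
for $F\in L^2(\pi)$. Both sides are continuous in $L^2(\pi)$, so we may assume that $F$ is bounded and continuous. The plan is to smooth $F$ along each trajectory, over a window on which moves are accepted with probability at least $1/e$.

**Step 1: lifting to phase space.** Let $D$ denote differentiation along the flow. Define
$$
\delta=D\log\rho=-p\cdot r,\qquad \psi=p\cdot v(x),\qquad \zeta=\rho^{-1}D(\rho\psi)=D\psi+\delta\psi .
$$
A direct computation gives
$$
D\psi=v\cdot\nabla f+p^\top(\nabla v)p=g+v\cdot r+\big(p^\top(\nabla v)p-\operatorname{div}v\big).
$$
Put $Y=|D\psi|+(1+|\delta|)|\psi|$, so that $|\zeta|,|\psi|\le Y$. A centred Gaussian quadratic form has $L^4$ norm at most a constant times the Frobenius norm of its matrix. Hence, for every $x$,
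$$
\mathbb E_p\,\zeta=g(x),\qquad(\mathbb E_pY^4)^{1/4}\lesssim R(x). \tag{9}
$$

**Step 2: a local time scale.** Define $\tau=\tau(z)\in(0,1/2]$ by
$$
\int_{-\tau}^{\tau}\big(1+|\delta(z_s)|\big)\,ds=1 .
$$
Then
$$
e^{-1}\le\rho(z_s)/\rho(z)\le e\qquad\text{for }|s|\le\tau. \tag{10}
$$
The time interval of radius $\tau(z_s)+|s-s'|$ around $s'$ contains that of radius $\tau(z_s)$ around $s$. Therefore $s\mapsto\tau(z_s)$ is $1$-Lipschitz.

For $|s|\le1/2$ we have $|\delta(z_s)|\le2G(|p|+G)$. So $1/\tau\le2+4G(|p|+G)$, and for every $x$,
$$
(\mathbb E_p\tau^{-6})^{1/6}\lesssim M^2. \tag{11}
$$

We also need the much finer estimate
$$
\mathbb E_\rho[\psi^2/\tau^2]\lesssim\mathbb E_\rho Y^2 . \tag{12}
$$
For $|s|\le\tau$, we have $|\psi(z)|\le|\psi(z_s)|+\int_{-\tau}^\tau|D\psi(z_{s'})|\,ds'$. Integrating against the probability density $1+|\delta(z_s)|$ on $[-\tau,\tau]$ gives $|\psi(z)|\le\int_{-\tau}^\tau Y(z_s)\,ds$. By (10),
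$$
\frac{\sqrt{\rho(z)}\,|\psi(z)|}{\tau(z)}\le2\sqrt e\,\sup_{a>0}\frac1{2a}\int_{-a}^a(\sqrt\rho\,Y)(z_s)\,ds .
$$
The dominated ergodic theorem [26] states that, for a measure-preserving flow on a $\sigma$-finite space, this maximal operator is bounded on $L^2$ by an absolute constant. Applying it with Lebesgue measure proves (12).

**Step 3: smoothing along the flow.** Set
$$
\tilde F(z)=\int\chi_{\tau(z)}(s)F(x_s)\,ds,\qquad
\Omega(z)=\frac1\tau\int_{-\tau}^\tau|F(x_s)-F(x)|\,ds .
$$
Clearly $|F-\tilde F|\le\Omega$. Along an orbit,
$$
\tilde F(z_{s'})=\int\chi_{\tau(z_{s'})}(s-s')F(x_s)\,ds
$$
is locally Lipschitz in $s'$. For almost every $z$, its derivative at $s'=0$ is the integral of $F(x_s)$ against the kernel $-\partial_s\chi_\tau+(D\tau)\,\partial_\tau\chi_\tau$. This kernel is supported in $[-\tau,\tau]$, has integral zero, and is bounded by $2/\tau^2$. Thus $|D\tilde F|\le2\Omega/\tau$.

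The function $\rho\psi\tilde F$ is absolutely continuous along orbits. By (9) and (11), both it and its derivative $\rho(\zeta\tilde F+\psi D\tilde F)$ are Lebesgue integrable. The flow preserves volume, so that derivative has integral zero. Using (9),
$$
\mathbb E_\pi[gF]=\mathbb E_\rho[\zeta F]=\mathbb E_\rho[\zeta(F-\tilde F)]-\mathbb E_\rho[\psi D\tilde F].
$$
With $Z=Y+2|\psi|/\tau$, it follows that
$$
|\mathbb E_\pi[gF]|\le\mathbb E_\rho[Z\Omega]. \tag{13}
$$

**Step 4: comparison with the chain.** Take the smallest available scale $2^{-j}$ that is at least $2\tau$. Either it is at most $4\tau$, or it equals $2^{1-\Lambda}\le M^{-6}$. Therefore
$$
\nu(s)\ge\frac1{2\Lambda(4\tau+M^{-6})}\qquad\text{for }|s|\le\tau .
$$
Together with (10) and Cauchy–Schwarz, this gives
$$
\Omega(z)^2\lesssim\Lambda\Big(1+\frac{M^{-6}}\tau\Big)\int\Big(1\wedge\frac{\rho(z_s)}{\rho(z)}\Big)\big(F(x_s)-F(x)\big)^2\nu(s)\,ds .
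$$
The last integral has mean $2\mathcal E_0(F)$ under $\rho$. Applying Cauchy–Schwarz to (13) yields
$$
\mathbb E_\pi[gF]^2\lesssim\Lambda\,\mathcal E_0(F)\,\big(\mathbb E_\rho Z^2+M^{-6}\,\mathbb E_\rho[Z^2/\tau]\big).
$$
By (9) and (12), $\mathbb E_\rho Z^2\lesssim\mathbb E_\pi R^2$. Since $Z\le3Y/\tau$, (9) and (11) give
$$
\mathbb E_p[Z^2/\tau]\le9\,(\mathbb E_pY^4)^{1/2}(\mathbb E_p\tau^{-6})^{1/2}\lesssim M^6R(x)^2 .
$$
This proves (8). ∎

### Leapfrog with a Random Phase

Assume $\|\nabla^2f\|_{\rm op}\le G^2$ and $\epsilon\le M^{-4}$. Along with $p$, draw a phase $\vartheta$ uniformly from $[-\epsilon/2,\epsilon/2)$, and set $q=p-\vartheta\nabla f(x)$. Move $x$ at velocity $q$ while $\vartheta$ increases at unit rate. Whenever $\vartheta$ reaches $\epsilon/2$, reset it to $-\epsilon/2$ and add $\epsilon\nabla f(x)$ to $q$. This is the leapfrog scheme with fractional first and last steps. The acceptance rule uses $\rho(x,p)$ with $p=q+\vartheta\nabla f(x)$, which is continuous in time.

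The dynamics form a flow on $z=(x,p,\vartheta)$. It preserves volume, being composed of shears and a rotation of the phase. So Appendix A applies unchanged. Steps 2–4 use only volume preservation, absolute continuity along orbits, (9) and (11). It remains to check these two estimates.

Now $\dot x=q$ and $\dot p=\nabla f+\vartheta(\nabla^2f)q$. The functions $\delta$ and $D\psi$ acquire, respectively, the extra terms
$$
-\vartheta\big(\nabla\log\pi\cdot\nabla f+p^\top(\nabla^2f)q\big),\qquad
\vartheta\big(v^\top(\nabla^2f)q-p^\top(\nabla v)\nabla f\big).
$$
Their $L^8$ norms given $x$ are $\lesssim\epsilon M^4$ and $\lesssim\epsilon M^3R(x)$. So the moment bound in (9) persists. Their contributions to $\mathbb E_p\zeta$ are $\vartheta^2v^\top(\nabla^2f)\nabla f$ and its negative, so the identity in (9) persists too.

Finally, $|p_s|\le|p|+G$ for $|s|\le1/2$. Hence
$$
|\delta(z_s)|\le2G(|p|+G)+\epsilon G^2\big(1+(|p|+G+1)^2\big),
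$$
which gives (11).

## C Efficiency of Score Matching

### Proof of Proposition 3

The flow conserves $f(x)-|p|^2/2$. With $u=f-\log\pi$, it follows that $\rho(z_s)/\rho(z)=\exp(u(x)-u(x_s))$. For $|s|\le1$, the exponent is bounded both by $\operatorname{osc}u$ and by $2G(|p|+G)$. This gives the stated properties of $\Gamma$.

For a $C^1$ function $F\in L^2(\pi)$,
$$
\big(F(x_T)-F(x)\big)^2\le|T|\,\Big|\int_0^T\big(p_s\cdot\nabla F(x_s)\big)^2ds\Big| .
$$
For $|s|\le1$, volume preservation and Cauchy–Schwarz in $p$ give
$$
\int\rho(z)\big(p_s\cdot\nabla F(x_s)\big)^2dz=\int\rho(z_{-s})\big(p\cdot\nabla F(x)\big)^2dz\le\sqrt3\,\Gamma\,\mathbb E_\pi|\nabla F|^2 .
$$
Since $\mathbb ET^2\le1/6$, we conclude that
$$
\mathcal E(F)\le\mathcal E_0(F)\le\tfrac14\,\Gamma\,\mathbb E_\pi|\nabla F|^2. \tag{14}
$$

Fix $a\ne0$ and take $F=a^\top C^{-1}\phi$. Then
$$
\langle a^\top H^{-1}g,F\rangle=a^\top C^{-1}a=\mathbb E_\pi|\nabla F|^2 .
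$$
Letting $\ell\to\infty$ in (5) and using (14) gives $a^\top\Sigma(g)a\ge a^\top C^{-1}a/\Gamma$.

For $g=\mathcal L\phi$, integration by parts gives $H=-C$. Hence $a^\top\Sigma(\mathcal L\phi)a=\sigma^2_\infty(\mathcal LF)$. Apply Proposition 1 with $v=\nabla F$. Since $F=(C^{-1/2}a)^\top\tilde\phi$,
$$
\mathbb E_\pi R^2\le\|F\|_*^2+\|r\|^2_\infty\,\mathbb E_\pi|\nabla F|^2\le(\beta+\|r\|_\infty^2)\,a^\top C^{-1}a .
$$
This proves the upper bound. ∎

## D Geometric Decay of the Loss

### Proof of Proposition 4

Condition on the earlier rounds. The current surrogate $f$ is then fixed, and the $n$ chains are independent. Let $h=d\mu/d\tilde\pi$. By reversibility, the time-averaged law of each chain has density
$$
\bar h=\frac1\ell\sum_{i<\ell}P^ih\in[A^{-1},A].
$$

**The Gram matrix.** Let $\hat C_i$ be the matrix $\hat C$ computed from chain $i$ alone. The matrices
$$
X_i=C_\lambda^{-1/2}(\hat C_i+\lambda I)C_\lambda^{-1/2}
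$$
are independent, with $0\preceq X_i\preceq(B+1)I$ and $\mathbb EX_i\succeq I/A$. Put $a=\lambda_{\min}(\sum_i\mathbb EX_i)\ge n/A$. The matrix Chernoff bound [27] states that
$$
\Pr\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le a/2\Big)\le m\,e^{-a/(8(B+1))}.
$$
So the event $\mathcal G=\{\hat C+\lambda I\succeq C_\lambda/(2A)\}$ fails with probability at most $\eta/(4G^2)$. Since $J\le4G^2$, its failure contributes at most $\eta$ to the expected loss.

**Error decomposition.** Let $\theta_\lambda$ attain $J_\lambda$, put $y=\hat\theta-\theta_\lambda$, and write $|y|_S^2=y^\top Sy$. The regularised loss is quadratic, so
$$
J(f_{\hat\theta})\le J_\lambda+|y|^2_{C_\lambda}.
$$
Set
$$
\xi=\hat{\mathbb E}[\mathcal L\tilde\phi],\qquad \hat J=\hat{\mathbb E}|r_{\theta_\lambda}|^2+\lambda|\theta_\lambda|^2 .
$$
Then $\mathbb E\hat J\le AJ_\lambda$. Take the inner product of (4), at $\theta=\theta_\lambda$, with $y$. On $\mathcal G$, Cauchy–Schwarz gives
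$$
|y|_{\hat C+\lambda I}\le\sqrt{2A}\,|\xi|+\hat J^{1/2},
$$
and therefore $|y|^2_{C_\lambda}\le8A^2|\xi|^2+4A\hat J$. Hence
$$
\mathbb EJ(f_{\hat\theta})\le5A^2J_\lambda+8A^2\,\mathbb E|\xi|^2+\eta. \tag{15}
$$

**Variance of $\xi$.** The law of each chain is at most $A$ times the law of a stationary chain. By independence and Proposition 1,
$$
\sum_j\operatorname{Var}\xi_j\le\frac At\sum_j\sigma_\ell^2(\mathcal L\tilde\phi_j)
\lesssim\frac{A\kappa\Lambda}t\Big(V+\mathbb E_\pi\big[|\nabla\tilde\phi|_F^2|r|^2\big]\Big)
\le\frac{A\kappa\Lambda}t\big(V+NJ(f)\big).
$$

**Bias of $\xi$.** For $u\in[0,1]$ we have $(1-u)(\ell^{-1}\sum_{i<\ell}u^i)^2\le1/\ell$. Thus $\mathcal E(\bar h)\le\|h\|^2/\ell\le A/\ell$, even when $\bar h$ is far from $1$. For a unit vector $b$, the first inequality in (1) gives
$$
(b^\top\mathbb E\xi)^2=\big\langle\mathcal L(b^\top\tilde\phi),\bar h\big\rangle^2\lesssim\kappa\Lambda\big(\beta+BJ(f)\big)\frac{An}t .
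$$
Taking the supremum over $b$ gives the same bound for $|\mathbb E\xi|^2$.

**Contraction.** Insert the last two bounds into (15). For a suitable absolute constant $c_*$,
$$
\mathbb E\big[J(f^{(k)})\,\big|\,f^{(k-1)}\big]\le5A^2J_\lambda+\eta+\frac{c_*A^3\kappa\Lambda}{2t}\big(V_*+N_*J(f^{(k-1)})\big).
$$
By the assumption on $t$, the coefficient of $J(f^{(k-1)})$ is at most $1/2$. Taking expectations and summing the geometric series completes the proof. ∎

## E Explicit Targets

### Proof of Proposition 2

Let $\pi_1\propto e^{\cos y}$ and $\gamma=\mathbb E_{\pi_1}\sin^2y$. Then $J(f)=k\gamma$. The first $k$ coordinates move in straight lines, and the remaining ones conserve their true energy.

In terms of the modified Bessel function $I_0$,
$$
a(u):=\int\sqrt{\pi_1(y)\pi_1(y+u)}\,dy=\frac{I_0(\cos(u/2))}{I_0(1)} .
$$
So $a\le1$, and $1-a(u)\gtrsim u^2$ for $|u|\le1$. Consequently $\mathbb E\,a(Tp_1)\le e^{-cT^2}$ for fixed $|T|\le1$, with an absolute $c>0$.

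Take $F=\cos x_i$ with $i\le k$. Then $|F(x_T)-F(x)|\le|Tp_i|$. Bound the minimum in $\mathcal E_0$ by the geometric mean, which factorises over coordinates. Summing over the scales larger than $|T|$ shows that $\nu(T)\le2/(\Lambda|T|)$. Therefore
$$
\mathcal E(F)\le\mathcal E_0(F)\le\frac12\int T^2e^{-c(k-1)T^2}\nu(T)\,dT\lesssim\frac1{\Lambda k}.
$$
Since $\langle\mathcal LF,F\rangle=-\gamma$ and $\|F\|\le1$, the claim follows from (5). ∎

### Proof of Proposition 5

(a) Here $\theta^*=(1,\dots,1)$ and $\nabla\phi\nabla\phi^\top=\operatorname{diag}(\sin^2x_i)$. So $C=\gamma I$, $B=O(1)$ and $N=O(d)$. The functions $\mathcal L\phi_i$ are bounded, centred and independent under $\pi$, which gives $\beta=O(1)$ and $V=O(d)$. Also $J_\lambda\le\lambda|\theta^*|^2=1$ and $J(f_0)=\gamma d$, and $G$ can be taken polynomial in $d$. Apply Proposition 4 with $\eta=1$ and $K=\lceil\log_2d\rceil$.

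(b) Let $\xi$ be the average of $\mathcal L\phi$ over all states, and let $\xi^{(1)}$ be its average over the first round. Every round is stationary conditionally on the earlier ones. Thus $\mathbb E\xi=0$, and the conditional mean of $\xi$ given the first round is $(n\ell/t_{\rm all})\,\xi^{(1)}$.

Use (4) with $\theta=\theta^*$, noting that $\hat C+\lambda I\preceq2I$. Then
$$
4\,\mathbb E|\hat\theta-\theta^*|^2\ge\mathbb E|\xi+\lambda\theta^*|^2\ge\mathbb E|\xi|^2
\ge\Big(\frac{n\ell}{t_{\rm all}}\Big)^2\mathbb E|\xi^{(1)}|^2
=\frac{n\ell}{t_{\rm all}^2}\sum_i\sigma_\ell^2(\mathcal L\phi_i).
$$
Now apply Proposition 2 with $k=d$, and use $J(f_\theta)=\gamma|\theta-\theta^*|^2$. ∎

### Proof of Proposition 6

The absolute row sums of $\nabla^2\log\pi$ are at most $L$, and hence so is its operator norm. Integrating by parts twice gives, for smooth $v$,
$$
\mathbb E_\pi(\mathcal Sv)^2=\mathbb E_\pi\big[\operatorname{tr}((\nabla v)^2)-v^\top(\nabla^2\log\pi)v\big]\le\mathbb E_\pi\big[\operatorname{tr}((\nabla v)^2)+L|v|^2\big]. \tag{16}
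$$

We first bound $C$ from below. Let $\mathbb E_j$ denote expectation given all coordinates except $x_j$. Then $\mathbb E_j(\partial_j\log\pi)^2=-\mathbb E_j\partial_j^2\log\pi\le L$. Another integration by parts gives
$$
1-2\,\mathbb E_j\sin^2x_j=-\mathbb E_j[\sin x_j\cos x_j\,\partial_j\log\pi]\le\tfrac12+\tfrac L2\,\mathbb E_j\sin^2x_j .
$$
So $\mathbb E_j\sin^2x_j\ge(4+L)^{-1}$.

Fix $\theta$ and $i$, and put $a_j=\theta_{ij}$ for $j\ne i$. Let
$$
F=-\partial_i(\theta^\top\phi)=\sin x_i\sum_{j\ne i}a_j\cos x_j .
$$
Define $v$ by $v_i=0$ and $v_j=a_j\sin x_i\sin x_j$. By (16), $\mathbb E_\pi(\mathcal Sv)^2\le(1+L)|a|^2$. On the other hand,
$$
\mathbb E_\pi[F\,\mathcal Sv]=\sum_{j\ne i}a_j^2\,\mathbb E_\pi[\sin^2x_i\sin^2x_j]\ge(4+L)^{-2}|a|^2 .
$$
Cauchy–Schwarz gives $\mathbb E_\pi F^2\ge(4+L)^{-5}|a|^2$. Summing over $i$ yields $C\succeq2(4+L)^{-5}I$.

Pointwise, $|\nabla(\theta^\top\phi)|^2\le2d|\theta|^2$ and $|\nabla^2(\theta^\top\phi)|_F^2\le(2d+2)|\theta|^2$. With (16), these bounds give $B,\beta=O(d)$ and $N\le dB=O(d^2)$. Each feature has $\|\phi_{ij}\|_*^2=O(1)$, so $V=O(d^2)$.

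Finally, $J_\lambda\le|\theta^*|^2/d\le L^2$ and $J(f_0)\le dL^2$, and $G$ can be taken polynomial in $d$. Proposition 4 therefore applies with $\eta=1$, $n=O(d\log d)$, $t=O(d^2\log^2d)$ and $K=\lceil\log_2d\rceil$. ∎

### Proof of Proposition 7

Fix a smooth, odd, nondecreasing function $\omega$ that equals $1$ on $[1/2,\infty)$. Take
$$
f_0=\alpha\cos2x,\qquad\phi(x)=\omega(\cos x)+e^{-\alpha/2}\cos x,\qquad\theta^*=0 .
$$
The density satisfies $\pi(x)\asymp\sqrt\alpha\,e^{-2\alpha\sin^2x}$. By symmetry $\mathbb E_\pi\phi=0$, and $\operatorname{Var}_\pi\phi\to1$ as $\alpha\to\infty$.

The derivatives of $\omega(\cos x)$ are supported where $\sin^2x\ge3/4$. This set has probability $\lesssim\sqrt\alpha\,e^{-3\alpha/2}$. For the second term of $\phi$, we have $\mathbb E_\pi\sin^2x\asymp1/\alpha$. Moreover,
$$
\mathcal L\cos x=-\cos x+2\alpha\sin x\sin2x
$$
is $O(\alpha)$ everywhere. Its modulus is at least $1/2$ on $\{|x|\le1/(4\sqrt\alpha)\}$, which has probability $\gtrsim1$. It follows that
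$$
C\doteq e^{-\alpha},\qquad\mathbb E_\pi(\mathcal L\phi)^2\doteq e^{-\alpha},\qquad\beta\doteq1 .
$$
For independent samples, the two sandwich variances are $1/\operatorname{Var}_\pi\phi$ and $\mathbb E_\pi(\mathcal L\phi)^2/C^2$. This gives the first row.

For the chain, $r=0$, $\Gamma=1$ and $\Lambda=O(\log\alpha)$. The two bounds of Proposition 3 give $\Sigma(\mathcal L\phi)\doteq e^\alpha$.

For maximum likelihood, take $F=\omega(\sqrt\alpha\cos x)$. Its derivative is $O(\sqrt\alpha)$ and is supported where $\cos^2x\le1/(4\alpha)$. So $\mathbb E_\pi|F'|^2\lesssim\alpha^{3/2}e^{-2\alpha}$, while $\langle\phi,F\rangle\to1$. By (5) and (14),
$$
\Sigma(\phi)=\frac{\sigma^2_\infty(\phi)}{(\operatorname{Var}_\pi\phi)^2}\gtrsim\alpha^{-3/2}e^{2\alpha}.
$$
This gives the second row. ∎
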